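# A Short Proof of the Regret and Communication Bounds for Asynchronous Federated LinUCB

Claude

*Autonomous unpublished manuscript*

## Abstract

Async-LinUCB, due to Li and Wang, lets $N$ clients solve one linear contextual bandit problem while exchanging few messages with a server. Their main theorem bounds its regret and communication cost in terms of two thresholds. We give a short proof of this theorem for the unmodified algorithm. The proof uses no matrix concentration, no minimum eigenvalue estimate and no division into epochs. Its only non-elementary input is the confidence ellipsoid of a single learner. It also supplies a step missing from the original argument, namely a confidence bound for data selected by the communication protocol. As in the original analysis, the regret rate is asymptotic in the horizon $T$. We give an explicit bound for every $T$, and show that the rate cannot hold uniformly in $N$ and $T$.

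## 1 Introduction

Linear contextual bandits model repeated decisions such as recommending items to users. When the observations stay on many devices, each device has to act on an incomplete copy of the data, and every refresh of that copy costs a message. Li and Wang (2022) proposed Async-LinUCB for this setting. A client uploads when its unsent data raise a determinant by a factor $\gamma_U$, and the server sends a download under a similar test with factor $\gamma_D$. Their main theorem (Section 3.3 of their paper) concerns $N$ clients with a common parameter in $\mathbb R^d$. It states that, under a context regularity assumption and with high probability, the regret and the number of messages satisfy

$$
R_T=O\Big(d\sqrt T\log T\,\min\big\{\sqrt N,\sqrt{\gamma_D[1+(N-1)(\gamma_U-1)]}\big\}\Big),
\qquad
C_T=O\Big(\frac{dN\log T}{\log\min(\gamma_U,\gamma_D)}\Big). \tag{1}
$$

A proof has to deal with two difficulties. First, a client's data are *stale*. The original proof controls staleness through the condition number of the client's covariance matrix, which takes a matrix martingale inequality and a burn-in period. Second, a client's data are *selected*. Whether an observation has been uploaded depends on later actions, and hence on that observation's own noise. The original proof applies the single-learner confidence ellipsoid to these data, although its hypotheses do not cover them.

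For the first difficulty, it is enough to invert a matrix inequality that the two tests enforce on every run. For the second, we note that a client holds its own observations and the first $k_j$ uploads of each other client $j$. Once the integers $k_j$ are fixed, membership in this data set is decided before the noise is drawn. The communication bound leaves only $O(\log T)$ values for each $k_j$. A union bound therefore adds only $O(N\log\log T)$ to a squared confidence radius of order $d\log T$.

Li and Wang treat $T$ as the dominating variable, and their proof discards terms of lower order in $T$. We prove (1) in that sense, with a constant that depends only on the regularizer and the noise level. The horizon from which our explicit bound takes the form (1) is exponentially large in $N/d$. Some such restriction is necessary: read as a bound uniform in $N$, the regret rate in (1) is false for horizons up to $\exp(N^{1/6})$. We do not treat their extension to heterogeneous clients.

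## 2 Related Works

Confidence ellipsoids, the log-determinant potential and determinant-triggered updates for a single learner are developed by Abbasi-Yadkori et al. (2011). Wang et al. (2020) use a determinant test to synchronize many clients. From Li and Wang (2022) we keep the idea of the message count and the splitting of the covariance matrix into the server's part and the buffers. Both steps are proved again below.

The closest later work is He et al. (2022). They identified the selection problem in asynchronous protocols, and they already compare covariance matrices in the semidefinite order, as we do in Lemma 1. Their proof combines a global concentration bound, separate concentration bounds for the buffers, a covariance comparison and a division into epochs. It concerns a different algorithm, which freezes each model between messages and enlarges the confidence radius. At threshold $1+1/N$ their regret bound carries a factor $\sqrt N$, so it does not yield (1). Our proof replaces the global and local concentration steps by one union bound and needs no epochs.

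Union bounds over vectors of per-agent sample counts appear in multi-armed bandits, for example in Gordon et al. (2024). Counting uploads instead of samples is what makes the cost of lower order here.

The regularity assumption, and the idea of controlling the selected arm through all $K$ arms, come from Gentile et al. (2014). Kannan et al. (2018) and Bastani et al. (2021) show by minimum eigenvalue estimates that random contexts can stand in for optimism. We instead compare the second moments of the optimal and the selected arm. This is similar in spirit to the balanced covariance condition of Oh et al. (2021).

## 3 Methodology

This section states the model, the protocol, three lemmas and the theorem. Appendices A–E contain the complete proof.

### 3.1 Problem Formulation

In round $t\in[T]$ an arbitrary client $i_t\in[N]$ becomes active. It is shown arms $\mathcal A_t=\{x_{t,1},\dots,x_{t,K}\}$ in the unit ball of $\mathbb R^d$, selects $x_t\in\mathcal A_t$, and observes $y_t=\theta^\top x_t+\eta_t$, where $\|\theta\|\le1$. Given the earlier rounds and $(i_t,\mathcal A_t,x_t)$, the noise $\eta_t$ is centered and $\sigma$-sub-Gaussian.

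Let $x_t^*$ maximize $\theta^\top x$ over $\mathcal A_t$. The regret is $R_T=\sum_t r_t$, where $r_t=\theta^\top(x_t^*-x_t)\le2$. The communication cost $C_T$ is the number of uploads and downloads.

Write $\mathbb E_t$ for expectation given the earlier rounds and $i_t$. Li and Wang leave the conditioning on $i_t$ implicit. They use it when they apply their hypotheses to the rounds of an individual client.

**Assumption 1 (Context regularity).** For all $t$ and $a$, $\mathbb E_t[x_{t,a}x_{t,a}^\top]=\Sigma_c\succeq\lambda_cI$ with $\lambda_c>0$. For each unit vector $z$, the variable $(z^\top x_{t,a})^2-z^\top\Sigma_cz$ is conditionally sub-Gaussian with variance parameter $v^2\le\lambda_c^2/(8\log 4K)$.

We use only the following consequence, which holds with $\kappa=3$ by Lemma 3:

$$
\mathbb E_t[x_t^*x_t^{*\top}]\preceq\kappa\,\mathbb E_t[x_tx_t^\top]\quad\text{for all }t,\qquad\text{where }\kappa\ge1. \tag{2}
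$$

### 3.2 Asynchronous Communication Framework

The server stores a matrix $V_g$. Client $i$ stores $V_i=W_i+\Delta V_i$, where $W_i$ is the part it shares with the server and $\Delta V_i$ is its unsent buffer. Initially $V_g=W_i=\lambda I$ and $\Delta V_i=0$. Each summand $x_sx_s^\top$ travels together with $x_sy_s$, and $b_i$ is the sum of the vectors $x_sy_s$ held by client $i$. Put

$$
\hat\theta_i=V_i^{-1}b_i,\qquad \alpha(V,\varepsilon)=\sqrt\lambda+\sigma\sqrt{\log\det(V/\lambda)+2\log(1/\varepsilon)}.
$$

**Algorithm 1 (Async-LinUCB; Li and Wang, 2022).** The inputs are $\gamma_U,\gamma_D\ge1$, $\lambda,\sigma>0$ and $\delta\in(0,1)$. In round $t$, with $i=i_t$:

1. Register client $i$ if this is its first round.
2. Select $x_t\in\mathcal A_t$ maximizing $x^\top\hat\theta_i+\alpha(V_i,\delta)\|x\|_{V_i^{-1}}$. Observe $y_t$ and add $x_tx_t^\top$ to $\Delta V_i$.
3. If $\det V_i>\gamma_U\det W_i$, do the following.
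   - *Upload:* add $\Delta V_i$ to both $V_g$ and $W_i$, and reset $\Delta V_i=0$.
   - *Download:* for each registered $j$ with $\det V_g>\gamma_D\det W_j$, set $W_j=V_g$.

Their download buffer for client $j$ is $V_g-W_j$. The determinants include the regularizer, as in their appendix. The download test includes $j=i$, as in their pseudocode.

Define

$$
L=d\log\Big(1+\frac{T}{d\lambda}\Big),\quad
\Gamma=\gamma_D[1+(N-1)(\gamma_U-1)],\quad
G=\min(N,\Gamma),\quad
B=\Big(1+\frac1\lambda\Big)G(L+2).
$$

Let $w_t=\|x_t\|_{V_{i_t}^{-1}}$ and $w_t^*=\|x_t^*\|_{V_{i_t}^{-1}}$, with $V_{i_t}$ taken at the start of round $t$. Both are at most $\lambda^{-1/2}$.

**Lemma 1.** *The following hold on every run.*

*(a) If a client makes $k$ uploads and receives $k'$ downloads, then $k\log\gamma_U+k'\log\gamma_D\le L$.*

*(b) There is a set $\mathcal E$ of at most $N$ rounds such that $\sum_{t\notin\mathcal E}w_t^2\le B$.*

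The main step in (b) is that $\Gamma V_i$ dominates the covariance matrix of all the data. The exceptional rounds arise because a client acts before its first download.

### 3.3 Learning with Homogeneous Clients

The next lemma handles selection. Its union bound has at most $Q$ terms, where

$$
Q=N\Big(1+\frac{L}{\log\gamma_U}\Big)^{N-1}\ \text{ if }\gamma_U>1,\qquad Q=NT\ \text{ if }\gamma_U=1.
$$

**Lemma 2 (Confidence ellipsoids).** *Let $\varepsilon\in(0,1)$. With probability at least $1-Q\varepsilon$, every client $i$ satisfies $\|\hat\theta_i-\theta\|_{V_i}\le\alpha(V_i,\varepsilon)$ at the start of every round $t\le T$.*

This radius may exceed the one the algorithm uses. In that case the width of the optimal arm also enters the regret, and this is the only place where regularity is needed.

**Lemma 3 (Width of the optimal arm).** *Assumption 1 implies (2) with $\kappa=3$. If (2) holds and $\varepsilon\in(0,1)$, then with probability at least $1-\varepsilon$,*

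$$
\sum_{t=1}^T (w_t^*)^2\le\frac{5\kappa}{2}\Big(\sum_{t=1}^Tw_t^2+\frac2\lambda\log\frac1\varepsilon\Big).
$$

**Theorem 4 (Regret and Communication Cost).** *Let $\beta(\varepsilon)=\sqrt\lambda+\sigma\sqrt{L+2\log(1/\varepsilon)}$. For every $T$, Algorithm 1 satisfies the following.*

*(i) If $\min(\gamma_U,\gamma_D)>1$, then $C_T\le NL/\log\min(\gamma_U,\gamma_D)$ on every run.*

*(ii) Suppose that (2) holds, as it does with $\kappa=3$ under Assumption 1. For every $\varepsilon\in(0,\delta]$, with probability at least $1-2\varepsilon$,*

$$
R_T\le4\,\beta(\varepsilon/Q)\sqrt{\kappa T\Big(B+\frac{N+2\log(1/\varepsilon)}{\lambda}\Big)}.
$$

*(iii) For arbitrary contexts, with probability at least $1-Q\delta$,*

$$
R_T\le2N+2\beta(\delta)\sqrt{TB}.
$$

**Recovering (1).** Part (i) is the communication bound. For the regret, take $\varepsilon=\min(\delta,1/T)$ in (ii), where $\delta$ is fixed or, more generally, at least $T^{-2}$. Fix $N$, $d$, $\lambda$ and the thresholds. Then $\log Q=O(\log\log T)$ if $\gamma_U>1$, and $\log Q=\log N+\log T$ otherwise. So for all large $T$,

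$$
N+\log(Q/\varepsilon)\le4d\log T. \tag{3}
$$

Under (3), $\beta(\varepsilon/Q)^2=O(d\log T)$, and the bracket in (ii) is $O(Gd\log T)$. Under Assumption 1, therefore, with probability at least $1-2/T$,

$$
R_T\le c(\lambda,\sigma)\,d\sqrt{GT}\,\log T.
$$

This is (1). The constant does not involve $\lambda_c$, whereas the original proof absorbs a factor $\sqrt{8/\lambda_c}$. For the input $\delta=T^{-2}$ we have $Q\delta\to0$, so part (iii) gives (1) without Assumption 1 or Lemma 3.

**Dependence on the horizon.** A condition such as (3) cannot be dropped, nor replaced by a polynomial lower bound on $T$. The next result shows this. It is not used in the proof of Theorem 4.

**Proposition 5.** *Let $d=\lambda=\sigma=1$, $K=2$, $\gamma_U=1+1/N$ and $\gamma_D=3$, so that $\Gamma<6$. Let $N^4\le T\le\exp(N^{1/6})$ and $T^{-2}\le\delta<1$. There are instances satisfying Assumption 1 with $\lambda_c=1/2$ on which*

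$$
\mathbb P\big(R_T\ge N^{1/5}\sqrt T/20\big)\to1\qquad\text{as }N\to\infty.
$$

*In these instances the client sequence is fixed in advance, and all contexts and noises are independent.*

In this range, a version of (1) uniform in $N$ would give $R_T=O(N^{1/6}\sqrt T)$, a contradiction. The mechanism is the selection effect identified by He et al. (2022), turned here into a regret lower bound.

**Remark (On Assumption 1).** Li et al. (2025) doubt that natural distributions satisfy this assumption. In fact it forces $d=1$. Since $v^2<\lambda_c^2/11$, each arm $x$ satisfies $\mathbb E_t(z^\top x)^4\le\frac{12}{11}(z^\top\Sigma_cz)^2$ for all $z$. Averaging over $z\sim\mathcal N(0,\Sigma_c^{-1})$ gives

$$
3d^2\le3\,\mathbb E_t\|x\|_{\Sigma_c^{-1}}^4\le\tfrac{12}{11}d(d+2),
$$

so $d\le8/7$. Our proof makes no use of this, and condition (2) has content in every dimension. It holds with $\kappa=1/c$ whenever $\mathbb E_t\min_a(z^\top x_{t,a})^2\ge c>0$ for all unit $z$. This lower bound is all that the original proof draws from Assumption 1. It holds, for example, for independent arms uniform on the ball.

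## 4 Conclusion

The guarantee for Async-LinUCB follows from a determinant potential, a union bound over upload counts and one scalar exponential moment. The communication bound also serves a statistical purpose, since it limits the number of data sets a client can hold. Proposition 5 uses a nonstationary environment. We do not know whether (1) holds at horizons polynomial in $N$ when clients, contexts and noises are all i.i.d.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- H. Bastani, M. Bayati and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021. arXiv:1704.09011.
- C. Gentile, S. Li and G. Zappella. Online clustering of bandits. *ICML*, 2014. arXiv:1401.8257.
- L. Gordon, E. Rolf and M. Tambe. Combining diverse information for coordinated action: stochastic bandit algorithms for heterogeneous agents. arXiv:2408.03405, 2024.
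- J. He, T. Wang, Y. Min and Q. Gu. A simple and provably efficient algorithm for asynchronous federated contextual linear bandits. *NeurIPS*, 2022. arXiv:2207.03106.
- S. Kannan, J. Morgenstern, A. Roth, B. Waggoner and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018. arXiv:1801.03423.
- C. Li and H. Wang. Asynchronous upper confidence bound algorithms for federated linear bandits. *AISTATS*, PMLR 151:6529–6553, 2022. We refer to the version arXiv:2110.01463 of October 2021.
- Z. Li, M. Liu, X. Dai and J. C. S. Lui. Demystifying online clustering of bandits: enhanced exploration under stochastic and smoothed adversarial contexts. *ICLR*, 2025. arXiv:2501.00891.
- M. Oh, G. Iyengar and A. Zeevi. Sparsity-agnostic Lasso bandit. *ICML*, 2021.
- Y. Wang, J. Hu, X. Chen and L. Wang. Distributed bandit learning: near-optimal regret with efficient communication. *ICLR*, 2020. arXiv:1904.06309.

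## Appendix A. Notations and Technical Lemmas

We write $\|x\|_A^2=x^\top Ax$ and $\bar V_t=\lambda I+\sum_{s\le t}x_sx_s^\top$. Throughout a run, the matrices $W_i$, $V_i$ and $V_g$ are nondecreasing and lie between $\lambda I$ and $\bar V_T$. Also $W_i\preceq V_g$.

**(A1)** Let $A,A'$ be positive definite. If $A\preceq A'$ and $\det A'\le\gamma\det A$, then $A'\preceq\gamma A$. Indeed, the eigenvalues of $A^{-1/2}A'A^{-1/2}$ are at least $1$ and have product at most $\gamma$. Inverting the same matrix shows that $A'\preceq\gamma A$ implies $A^{-1}\preceq\gamma A'^{-1}$.

**(A2)** We have $\det(A+xx^\top)=(1+\|x\|_{A^{-1}}^2)\det A$. Also $\log\det(\bar V_T/\lambda)\le L$, by the AM–GM inequality and $\operatorname{tr}\bar V_T\le d\lambda+T$.

**(A3)** (Abbasi-Yadkori et al., 2011, Theorem 2.) Let $(\mathcal F_s)$ be a filtration and $\|\theta\|\le1$. Let $X_s\in\mathbb R^d$ be $\mathcal F_{s-1}$-measurable. Let $\eta_s$ be $\mathcal F_s$-measurable, and centered $\sigma$-sub-Gaussian given $\mathcal F_{s-1}$. Put $A_t=\lambda I+\sum_{s\le t}X_sX_s^\top$. Then with probability at least $1-\varepsilon$, for all $t\ge0$,

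$$
\Big\|A_t^{-1}\sum_{s\le t}X_s(\theta^\top X_s+\eta_s)-\theta\Big\|_{A_t}\le\alpha(A_t,\varepsilon).
$$

## Appendix B. Proof of Lemma 1

(a) An upload by client $i$ multiplies $\det W_i$ by more than $\gamma_U$, and a download to $i$ multiplies it by more than $\gamma_D$. By (A2), the total factor is at most $e^L$.

(b) Put $\ell_t=\log(1+w_t^2)$. Since $w_t^2\le1/\lambda$ and $\log(1+u)\ge u/(1+u)$, it suffices to show that $\sum_{t\notin\mathcal E}\ell_t\le G(L+2)$.

The observation of round $t$ raises $\log\det V_{i_t}$ by $\ell_t$, so $\sum_t\ell_t\le NL$. This settles the case $G=N$. Suppose now that $G=\Gamma<N$, so that $N\ge2$.

Call a client *new* until the first upload, by any client, after its registration. Let $\mathcal E$ be the set of rounds in which a new client uploads. Then $|\mathcal E|\le N$. In its other rounds, a new client $i$ has $W_i=\lambda I$ and fails the upload test, so $\log\det(V_i/\lambda)\le\log\gamma_U$ afterwards. Over all clients, these rounds contribute at most

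$$
N\log\gamma_U\le2(N-1)(\gamma_U-1)\le2\Gamma.
$$

Now consider the start of a round $t$ whose client $i$ is not new.

- Client $i$ was tested for a download after the latest upload. Hence $V_g\preceq\gamma_DW_i$ by (A1).
- Every nonzero buffer $\Delta V_j$ failed its latest upload test, and $W_j$ has not decreased since. Hence $\Delta V_j\preceq(\gamma_U-1)W_j\preceq(\gamma_U-1)V_g$ by (A1).

Therefore

$$
\bar V_{t-1}=V_g+\sum_{j\ne i}\Delta V_j+\Delta V_i\preceq\Gamma W_i+\Delta V_i\preceq\Gamma V_i.
$$

Inverting gives $w_t^2\le\Gamma\|x_t\|^2_{\bar V_{t-1}^{-1}}$. By Bernoulli's inequality and (A2),

$$
\ell_t\le\Gamma\,(\log\det\bar V_t-\log\det\bar V_{t-1}).
$$

These rounds therefore contribute at most $\Gamma L$. ∎

## Appendix C. Proof of Lemma 2

Suppose first that $\gamma_U>1$. Fix a client $i$ and integers $0\le k_j\le L/\log\gamma_U$ for $j\ne i$. There are at most $Q$ such choices. Define

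$$
X_s=\begin{cases}x_s&\text{if }i_s=i,\\ x_s&\text{if }i_s=j\ne i\text{ and }j\text{ made fewer than }k_j\text{ uploads before round }s,\\ 0&\text{otherwise.}\end{cases}
$$

Let $\mathcal F_{s-1}$ be generated by the first $s-1$ rounds and $(i_s,\mathcal A_s,x_s)$. Then $X_s$ is $\mathcal F_{s-1}$-measurable, and $X_s(\theta^\top X_s+\eta_s)=X_sy_s$. So with probability at least $1-Q\varepsilon$, the conclusion of (A3) holds for all choices at once.

Work on this event, and consider client $i$ at the start of round $t$. Each download delivers everything the server has. Hence $i$ holds exactly its own observations and the first $k_j$ uploads of each $j\ne i$, for some integers $k_j$. By Lemma 1(a), these integers are among the choices above. For this choice, $V_i=A_{t-1}$ and $b_i=\sum_{s<t}X_sy_s$, so (A3) gives the claim.

If $\gamma_U=1$, every nonzero $x_s$ is uploaded at once. Client $i$ then holds its own observations and all those up to the round $\tau\in\{0,\dots,T-1\}$ of its latest download. The same argument applies to the $NT$ sequences $X_s=x_s\mathbf 1\{i_s=i\text{ or }s\le\tau\}$. ∎

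## Appendix D. Proof of Lemma 3

Fix a unit vector $z$ and put $\mu=z^\top\Sigma_cz\ge\lambda_c$. The expected maximum of $2K$ centered $v$-sub-Gaussian variables is at most $v\sqrt{2\log2K}$. Under Assumption 1, therefore,

$$
\mathbb E_t\max_a\big|(z^\top x_{t,a})^2-\mu\big|\le v\sqrt{2\log2K}\le\mu/2.
$$

Hence $\mathbb E_t(z^\top x_t^*)^2\le3\mu/2\le3\,\mathbb E_t(z^\top x_t)^2$, which is (2) with $\kappa=3$.

Now assume (2). Taking the trace against $V_{i_t}^{-1}$ gives $\mathbb E_t(w_t^*)^2\le\kappa\,\mathbb E_tw_t^2$. Put

$$
\xi_t=\frac{\lambda(w_t^*)^2}{5\kappa}-\frac{\lambda w_t^2}{2}.
$$

Both $\lambda w_t^2$ and $\lambda(w_t^*)^2$ lie in $[0,1]$, so $|\xi_t|\le1$ and

$$
e^{\xi_t}\le1+\xi_t+\xi_t^2\le1+\frac{6\lambda(w_t^*)^2}{25\kappa}-\frac{\lambda w_t^2}{4}.
$$

Thus $\mathbb E_te^{\xi_t}\le1$, and $\mathbb E\exp(\sum_t\xi_t)\le1$. By Markov's inequality, $\sum_t\xi_t\le\log(1/\varepsilon)$ with probability at least $1-\varepsilon$. Rearranging gives the claim. ∎

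## Appendix E. Proof of Theorem 4 (Regret and Communication Cost)

**Communication cost.** Part (i) is Lemma 1(a) summed over the clients.

**Regret.** At the start of round $t$, let $i=i_t$, $\alpha_t=\alpha(V_i,\delta)$ and $e_t=\|\hat\theta_i-\theta\|_{V_i}$. The selection rule gives $\hat\theta_i^\top(x_t^*-x_t)\le\alpha_t(w_t-w_t^*)$. The Cauchy–Schwarz inequality gives $(\theta-\hat\theta_i)^\top(x_t^*-x_t)\le e_t(w_t+w_t^*)$. Adding the two,

$$
r_t\le(e_t+\alpha_t)\,w_t+(e_t-\alpha_t)\,w_t^*. \tag{4}
$$

For (iii), Lemma 2 gives $e_t\le\alpha_t\le\beta(\delta)$ for all $t$, with probability at least $1-Q\delta$. Then (4) gives $r_t\le2\beta(\delta)w_t$. The rounds in $\mathcal E$ cost at most $2N$ in total, and $\sum_{t\notin\mathcal E}w_t\le\sqrt{TB}$ by Lemma 1(b).

For (ii), put $\beta=\beta(\varepsilon/Q)$ and $B'=B+(N+2\log(1/\varepsilon))/\lambda$. Lemma 1(b) gives $\sum_tw_t^2\le B+N/\lambda$. Apply Lemma 2 at level $\varepsilon/Q$ and Lemma 3 at level $\varepsilon$. With probability at least $1-2\varepsilon$, we have $e_t,\alpha_t\le\beta$ for all $t$, and $\sum_t(w_t^*)^2\le\frac52\kappa B'$. By (4) and Cauchy–Schwarz,

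$$
R_T\le\beta\sum_t(2w_t+w_t^*)\le\beta\big(2+\sqrt{5\kappa/2}\big)\sqrt{TB'}\le4\beta\sqrt{\kappa TB'}.\qquad∎
$$

## Appendix F. Proof of Proposition 5

All asymptotics are as $N\to\infty$. Put

$$
p=\sqrt{0.6},\qquad q=\sqrt{0.4},\qquad \rho=\frac{p-q}{p+q}>\frac1{10},\qquad n=\lfloor TN^{-2/5}\rfloor.
$$

Write $\alpha(V)=\alpha(V,\delta)$. For $1\le V\le T+1$ we have $1\le\alpha(V)=O(N^{1/12})$.

In each round, the two arms are drawn independently from one of three laws:

- $P_1$, the point mass at $2^{-1/2}$;
- $P_2$, the uniform law on $\{p,-q\}$;
- $P_3$, the uniform law on $\{\pm2^{-1/2}\}$.

Under each law, $\mathbb Ex^2=1/2$ and $|x^2-1/2|\le1/10$. By Hoeffding's lemma, Assumption 1 holds with $v^2=1/100<1/(32\log8)$. The noise is zero except where stated.

**Phase 1.** Client 1 plays $n$ rounds, and then clients $2,\dots,N-1$ play one round each, all with law $P_1$. Each of the latter clients uploads and receives a download at once. Let $\nu$ be the resulting value of $V_g$. It is deterministic and does not depend on $\theta$. Moreover $n/3\le\nu\le n$, and $\nu-N\le W_j\le\nu$ for $j<N$.

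Choose $\theta<0$ so that

$$
f(V)=\theta(V-1)+\rho\,\alpha(V)\sqrt V
$$

vanishes at $V=\nu$. Then $\rho/\sqrt\nu\le|\theta|=O(N^{1/12}/\sqrt\nu)$. On the interval $|V-\nu|\le2\nu/N$ we have $|f'|=O(N^{1/12}/\sqrt\nu)$. So the maximum $h$ of $|f|$ on this interval is $O(N^{-11/12}\sqrt\nu)$.

**Phase 2.** Let $m=\lfloor2\nu/N\rfloor-N$. Each client $j=2,\dots,N-1$ in turn plays $m$ rounds with law $P_1$ and standard Gaussian noise, followed by $N$ rounds with law $P_2$. Let $Z_j$ be its sum of the terms $x_t\eta_t$. The $Z_j$ are independent with law $\mathcal N(0,m/2)$.

Throughout this phase $V_g\le2\nu+N^2\le3(\nu-N)$, so no download occurs. Client $j$ uploads if and only if its buffer exceeds $W_j/N$, which is within $1$ of $(m+N)/2$. This can happen only in its last $N$ rounds, and the upload then contains all of $Z_j$.

In those rounds $b_j=\theta(V_j-1)+Z_j$ and $|V_j-\nu|\le2\nu/N$. The score of $p$ minus the score of $-q$ equals

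$$
\frac{p+q}{V_j}\big(Z_j+f(V_j)\big).
$$

If $Z_j>h$, the client takes $p$ whenever it is offered, so its squared contexts are i.i.d. with mean $0.55$. If $Z_j<-h$, it takes $-q$ whenever it is offered, and the mean is $0.45$. By Hoeffding's inequality, with probability $1-Ne^{-\Omega(N)}$, every client with $Z_j>h$ uploads and no client with $Z_j<-h$ does.

Let $Z$ be the sum of the $Z_j$ that reach the server. By the law of large numbers, with probability tending to one,

$$
Z\ge\sum_{j=2}^{N-1}\big(\max(Z_j,0)-h\big)=(1+o(1))\sqrt{\frac{N\nu}{2\pi}}\ge\frac{\sqrt{N\nu}}3.
$$

**Phase 3.** Client $N$ plays the remaining rounds with law $P_3$. There are at least $T-4n=(1-o(1))T$ of them. In its first round it uploads and receives a download. From then on $b_N\ge Z-|\theta|T>0$, because

$$
|\theta|T=O(N^{1/12+2/5}\sqrt\nu)=o(\sqrt{N\nu}).
$$

Both arms have the same bonus. So whenever they differ, the client takes the positive one and incurs regret $\sqrt2\,|\theta|$. The arms differ with probability $1/2$, independently in each round. Hence, with probability tending to one,

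$$
R_T\ge\frac{|\theta|T}{2}\ge\frac{\rho T}{2\sqrt n}\ge\frac{N^{1/5}\sqrt T}{20}.
$$

Li and Wang also require $\mathbb P(i_t=i)>0$ for every $i$. Relabeling the clients in advance by an independent uniform permutation achieves this and leaves the regret unchanged. ∎
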